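\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{{\LARGE The density of eigenvalues of the stochastic heat equation and the KPZ one-point law.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the solution operator, at a fixed time, of the heat equation with multiplicative space-time white noise on an interval with Dirichlet conditions. We compute its integrated density of states as the length of the interval tends to infinity.
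The answer is given by the Fredholm determinant of the narrow wedge KPZ law, taken at a complex argument.
After rescaling, it tends for short times to the integrated density of states of the Schr\"odinger operator with white noise potential, and for long times, at the edge, to the square of the Hastings--McLeod function.
We also prove that the Green function of the equation on the line, restricted to a half-line, has a gamma process as its spectral measure at the end point. In particular, its one-point law is infinitely divisible.
The proofs use total positivity and a Gaussian integration by parts.
\end{abstract}

{\bf 2020 Mathematics Subject Classification: 60H15, 47B80, 82B44, 15B48}
\\

\textbf{Keywords:} Stochastic heat equation, random operator, density of states, KPZ equation, total positivity, gamma process.


\section{The model and its eigenvalues}

The stochastic heat equation is the basic continuous model of a polymer in a random medium, and the logarithm of its solution solves the Kardar--Parisi--Zhang (KPZ) equation. On an interval it reads
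\begin{equation}\label{SHE}
\frac{\partial u}{\partial t}=\frac12\frac{\partial^{2}u}{\partial x^{2}}+u\,\xi,\qquad x\in[0,\ell],\qquad u(t,0)=u(t,\ell)=0,
\end{equation}
where $\xi$ is space-time white noise and the product is taken in the It\^o sense. Up to scaling, this is the equation on $[0,1]$ with diffusion coefficient $1/(2\ell)$.

Pacheco \cite{Pacheco} attached eigenvalues to (\ref{SHE}) by replacing $\xi$ with a white noise $b'$ that does not depend on time. This gives the random Schr\"odinger operator
\[
L=\frac12\frac{d^{2}}{dx^{2}}+b',
\]
whose eigenvalues he approximated by those of a tridiagonal matrix. Much is known about $L$. The number $\mathcal N(\lambda)$ of eigenvalues of $-L$ below $\lambda$, per unit length of a long interval, was computed by Frisch and Lloyd \cite{FL} and by Halperin \cite{Halperin}. See \cite{Fuku} for a proof and \cite{DL} for localization. However, $L$ does not generate the solutions of (\ref{SHE}).

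In this paper we keep the dependence on time, and we study the eigenvalues of the solution operator itself,
\[
U_{\ell}:\ u(0,\cdot)\mapsto u(t,\cdot).
\]
This operator is not selfadjoint, but its nonzero eigenvalues $\mu_1\ge\mu_2\ge\cdots$ are positive. Their elementary symmetric functions are partition functions of non-crossing polymers that close up after time $t$. The closest earlier work that we know of concerns such polymers as $t\to\infty$. One polymer is treated in \cite{BD} on a circle and in \cite{Barraquand} on an interval with Robin conditions. Replica computations are given in \cite{DLD} for two polymers and in \cite{Kardar,EK} for a positive density of them. We know of no earlier formula for the density of the $\mu_k$ at a finite time.

Our main result, Theorem \ref{Main}, gives this density for every $t>0$. Put $\kappa=(t/2)^{1/3}$ and
\begin{equation}\label{Ft}
\mathcal K_t(x,y)=\int_{\R}\frac{\mathrm{Ai}(x+r)\mathrm{Ai}(y+r)}{1+e^{-\kappa r}}\,dr,\qquad
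F_t(a)=\det\big(I-\mathcal K_t(a+\cdot,a+\cdot)\big)_{L^2(0,\infty)} .
\end{equation}
The function $F_t$ extends to an entire function. We prove that almost surely, as $\ell\to\infty$ through the integers,
\[
\frac1\ell\,\#\Big\{k:\ \log\mu_k>\kappa y-\frac t{24}\Big\}\ \longrightarrow\
\frac{1}{\pi\kappa}\,\mathrm{Im}\,\frac{F_t'(y-i\pi/\kappa)}{F_t(y-i\pi/\kappa)},\qquad y\in\R .
\]

On the real axis, $F_t$ is the known Laplace transform of $X$, the value at $(t,0)$ of the solution on the whole line started from a Dirac mass at $0$ \cite{ACQ,CLR,Dotsenko,SS}. What we establish is an identity between the two problems. If $N_t(\mu)$ is the limiting number of eigenvalues above $\mu$ per unit length, then
\begin{equation}\label{Thorin}
\E\, e^{-sX}=\exp\left(-\int_0^\infty\log(1+s\mu)\,N_t(\mu)\,\frac{d\mu}{\mu}\right),\qquad s\ge0 .
\end{equation}
The proof of (\ref{Thorin}) does not use the explicit law of $X$.

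After rescaling, $N_t$ converges to $\mathcal N$ as $t\to0$, which gives a precise sense in which $L$ comes from (\ref{SHE}). As $t\to\infty$, the edge of $N_t$ is described by the Painlev\'e II equation. Both limits are in Corollary \ref{Limits}. Formula (\ref{Thorin}) also says that $X$ is infinitely divisible. Theorem \ref{Gamma} explains why: the Green function of the line, restricted to a half-line, has a spectral measure with independent increments, and $X$ is its first moment.


\subsection{Solution operators}

The time $t>0$ is fixed, except in Section \ref{SecLimits}. Let $p_t(x)=(2\pi t)^{-1/2}e^{-x^2/2t}$, and let $p^{\ell}_t(x,y)$ be the Dirichlet heat kernel of $[0,\ell]$. One noise $\xi$ on $(0,\infty)\times\R$ is used for all $\ell$.

\begin{definition}
The solution operator of (\ref{SHE}) is the integral operator on $L^2[0,\ell]$ with kernel
\[
U_\ell(x,y)=\sum_{k\ge0}\int_{0<t_1<\dots<t_k<t}\int_{[0,\ell]^k}\prod_{j=0}^{k}p^{\ell}_{t_{j+1}-t_j}(z_{j+1},z_j)\prod_{j=1}^k\xi(dt_j\,dz_j),
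\]
where $(t_0,z_0)=(0,y)$ and $(t_{k+1},z_{k+1})=(t,x)$. The Green function of the line, $Z(x,y)$, is the same series with $\R$ and its heat kernel in place of $[0,\ell]$ and $p^\ell$. We put $X=Z(0,0)$.
\end{definition}

Both series converge in $L^p$ for every $p<\infty$. The usual estimates for mild solutions \cite{Walsh} make them H\"older continuous in $x$ as $L^p$-valued functions, and time reversal exchanges $x$ and $y$. So they have jointly continuous versions, which we always use. Translating the noise by $c$ in space changes $Z(x,y)$ into $Z(x+c,y+c)$. We need two known results on $Z$.

\begin{theorem}\label{ThAJRS} \textbf{(Alberts, Janjigian, Rassoul-Agha and Sepp\"al\"ainen \cite{AJRS}).}
The law of the field $Z(x,y)/p_t(x-y)$ is invariant under all translations of $\R^2$. Its supremum over a compact set has finite moments of all orders.
\end{theorem}

\begin{theorem}\label{ThACQ} \textbf{(Amir, Corwin and Quastel \cite{ACQ}; see \cite{BG} for this form).}
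For real $a$ we have $\E\exp(-e^{t/24-\kappa a}X)=F_t(a)$. As $t\to\infty$, $F_t(a)$ tends to the Tracy--Widom distribution function \cite{TW}
\[
\exp\left(-\int_a^\infty(y-a)q(y)^2dy\right),
\]
where $q$ is the Hastings--McLeod function: $q''=yq+2q^3$ and $q\sim\mathrm{Ai}$ at $+\infty$.
\end{theorem}

By a \emph{minor} of a kernel $K$ we mean $\det(K(x_i,y_j))_{i,j\le k}$, where $x_1<\dots<x_k$ and $y_1<\dots<y_k$. The kernel is \emph{totally nonnegative} if all its minors are nonnegative. For $Z$ this property is well known \cite{OW,AJRS}.

\begin{lemma}\label{Minors}
Fix $\ell$. Almost surely, $Z$ and $U_\ell$ are totally nonnegative, and each minor of $U_\ell$ is at most the corresponding minor of $Z$. Moreover, the variables
\[
\Delta_\ell=\int_0^\ell\big(Z(x,x)-U_\ell(x,x)\big)dx
\]
satisfy $\sup_\ell\E\Delta_\ell^2<\infty$.
\end{lemma}
\begin{proof}
Mollify the noise in space. The two kernels are then given by Feynman--Kac formulas \cite{BC}, and the total weight of several paths does not change if two of them exchange their tails when they meet. By the Karlin--McGregor argument \cite{KM}, a minor of $Z$ is the integral of a positive weight over non-intersecting Brownian paths. The minor of $U_\ell$ is the same integral, restricted to paths that stay in $(0,\ell)$. When the mollification is removed, the series converge in $L^2$. Hence the inequalities hold at any fixed points, and by continuity at all points.

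Let $d(x)=Z(x,x)-U_\ell(x,x)$, so that $0\le d(x)\le Z(x,x)$. The reflection principle gives $\|d(x)\|_1\le p_t(2x)+p_t(2\ell-2x)$, and H\"older's inequality gives $\|d(x)\|_2\le\|d(x)\|_1^{1/3}\|X\|_4^{2/3}$. Now integrate in $x$.
\end{proof}


\subsection{Totally nonnegative kernels}

This section is deterministic. For a continuous kernel $K$ on a compact interval, $K^n$ is the $n$-th iterated kernel, $\Tr K^n=\int K^n(x,x)dx$, and
\[
D(s;K)=1+\sum_{k\ge1}s^k\int_{x_1<\dots<x_k}\det\big(K(x_i,x_j)\big)\,dx
\]
is the Fredholm determinant. We write $K_I$ for the restriction of $K$ to $I\times I$, and $m(g)$ for $\int g\,dm$. Eigenvalues are counted with algebraic multiplicity.

\begin{lemma}\label{TN}
Let $K$ be a continuous totally nonnegative kernel on $[0,\ell]$, and let $s\ge0$.
\begin{enumerate}
\item[(a)] The nonzero eigenvalues $\mu_k$ of $K$ are positive. We have $D(s;K)=\prod_k(1+s\mu_k)$, and $\Tr K^n=\sum_k\mu_k^n$ for $n\ge1$.
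\item[(b)] $D(s;K)\le D(s;K_{[0,a]})\,D(s;K_{[a,\ell]})$ for $0<a<\ell$.
\item[(c)] If $U$ is another such kernel, and its minors are at most those of $K$, then
\[
0\le\log D(s;K)-\log D(s;U)\le s\,(\Tr K-\Tr U).
\]
\item[(d)] There are finite positive measures $m$ and $\tilde m$ on $[0,\Tr K]$ such that
\[
m(\mu^{n-1})=K^n(0,0),\qquad \tilde m(\mu^{n-1})=K^n(\ell,\ell),\qquad n\ge1 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We use three classical facts about a totally nonnegative matrix \cite{Pinkus}. Its eigenvalues are real and nonnegative. They weakly interlace with those of the matrix obtained by deleting the first row and column, or the last ones. Finally, its determinant is at most the product of the determinants of two complementary consecutive diagonal blocks. The last fact gives (b) at once.

Let $\delta=\ell/(r+1)$, $x_i=i\delta$ and $M=(\delta K(x_i,x_j))_{1\le i,j\le r}$. As $r\to\infty$, $\det(I+sM)\to D(s;K)$ locally uniformly in $s\in\mathbb C$.

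(a) The polynomials $\det(I+sM)$ have only negative zeros. By Laguerre's theorem, $D(s;K)=e^{cs}\prod(1+s\mu_k)$ with $c\ge0$ and $\mu_k>0$ summable. By Fredholm's theory, the $\mu_k$ are the nonzero eigenvalues.

To see that $c=0$, take $\varepsilon>0$ and choose $\eta>0$ so that the principal $2\times2$ minor at two points within distance $\eta$ is at most $\varepsilon^2$. Split $k$ ordered points into consecutive pairs, with at most one point left over. At most $\ell/\eta$ of the pairs have a gap larger than $\eta$. By the block inequality, every principal minor of order $k$ is then at most $C_\varepsilon\varepsilon^k$. Hence $D(s;K)\le C_\varepsilon e^{\varepsilon\ell s}$, and $c=0$. The formula for the traces follows by expanding $\log D(s;K)$ at $s=0$.

(c) The first inequality is clear from the series. The product of the $k$ largest eigenvalues of $M$ is the spectral radius of its $k$-th compound matrix. That matrix has nonnegative entries, which decrease when $K$ is replaced by $U$. So the product decreases too. By Weyl's majorization lemma, the same is true of $\sum\varphi(\mu)$, summed over the eigenvalues of $M$, whenever $\varphi$ is continuous on $[0,\infty)$ and $\varphi(e^x)$ is convex and increasing. Take $\varphi(\mu)=s\mu-\log(1+s\mu)$ and let $r\to\infty$.

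(d) Border $M$ with a first row $(K(0,x_j))_{0\le j\le r}$, and with the entries $\delta K(x_i,0)$ in the rest of the first column. The new matrix $\widehat M$ is totally nonnegative. Let $\nu_1,\dots,\nu_r$ be the eigenvalues of $M$, and put $\nu_{r+1}=0$. Interlacing gives a partial fraction expansion
\[
\frac{\det(I+s\widehat M)}{\det(I+sM)}=1+s\sum_{j=1}^{r+1}\frac{c_j}{1+s\nu_j},\qquad c_j\ge0 .
\]
Write the left side as a Schur complement and expand in $s$. This shows that $\sum c_j\nu_j^{n-1}$ is a Riemann sum for $K^n(0,0)$. The measures $\sum c_j\delta_{\nu_j}$ live on $[0,\Tr M]$, so they converge to the required $m$. The other end point is symmetric.
\end{proof}


\subsection{Integration by parts}

For a kernel $Y$ define
\begin{equation}\label{Bracket}
\{Y(x,y),Y(x',y')\}=-\frac{\sgn(x-x')+\sgn(y-y')}{2}\;Y(x,y')\,Y(x',y).
\end{equation}
A \emph{polynomial functional} is a finite sum of terms $\int\prod_{i=1}^kZ(x_i,y_i)\,\pi(dx\,dy)$, where $\pi$ is a finite signed measure with compact support in $\R^{2k}$. We extend (\ref{Bracket}) to such expressions by bilinearity and by the Leibniz rule under the integrals. If $P$ is a polynomial functional, $P_c$ is obtained by adding $c$ to all the $x_i$ and $y_i$.

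\begin{lemma}\label{IBP}
Let $P,Q_1,\dots,Q_r$ be polynomial functionals, and let $\phi$ be smooth and bounded with bounded derivatives. Then for $a>0$,
\begin{equation}\label{KMS}
\E\big[(P_a-P_0)\,\phi(Q_1,\dots,Q_r)\big]=\int_0^a\sum_{j=1}^r\E\big[\partial_j\phi(Q_1,\dots,Q_r)\,\{P_c,Q_j\}\big]\,dc .
\end{equation}
\end{lemma}

\begin{remark}
Formula (\ref{Bracket}) is the standard quadratic Poisson bracket on matrices, which is known to be carried by path sums on planar networks \cite{GSV}. Identity (\ref{KMS}) has the form of the classical KMS condition \cite{GV}. For pairs of end points that cross, the bracket vanishes, and one recovers a case of the shift invariance of \cite{BGW}. For moments of $Z$, the identity is related to the exchange operators of the delta gas \cite{Poly}. Moments do not suffice here, because those of $X$ grow too fast.
\end{remark}

We prove Lemma \ref{IBP} through the O'Connell--Yor polymer \cite{OY}. Let $v^2$ be a large integer and $n=\lfloor tv^2\rfloor+1$. Given independent two-sided Brownian motions $B_1,\dots,B_n$, put
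\[
T_j(x,y)=e^{B_j(x)-B_j(y)}\mathbf 1_{\{x>y\}},\qquad
O(x,y)=\int_{\R^{n-1}}\prod_{j=1}^nT_j(z_j,z_{j-1})\,dz_1\cdots dz_{n-1},
\]
where $z_0=y$ and $z_n=x$. Finally let
\[
Z_v(x,y)=v^ne^{-(v+1/2)(x+tv-y)}\,O(x+tv,y).
\]
Up to Brownian scaling, the following is the known convergence result.

\begin{theorem}\label{ThOY} \textbf{(Nica \cite{Nica}; Groathouse, Rassoul-Agha, Sepp\"al\"ainen and Sorensen \cite[Section 3]{GRASS}).}
For each $v$ the $B_j$ can be coupled with $\xi$ so that, for all $x$ and $y$, $Z_v(x,y)\to Z(x,y)$ in $L^2$ as $v\to\infty$.
\end{theorem}

\begin{proof}[Proof of Lemma \ref{IBP}]
Fix finitely many points $(x_i,y_i)$ and $(x'_k,y'_k)$. For a random kernel $Y$, write $\mathbf Y_c=(Y(x_i+c,y_i+c))_i$ and $\mathbf Y'=(Y(x_k',y_k'))_k$. Let $f$ and $g$ be smooth with compact support. We first prove, for $Y=O$ and then for $Y=Z$, that
\begin{multline}\label{Cyl}
\E\big[(f(\mathbf Y_a)-f(\mathbf Y_0))\,g(\mathbf Y')\big]\\
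=\int_0^a\sum_{i,k}\E\big[\partial_if(\mathbf Y_c)\,\partial_kg(\mathbf Y')\,\{Y(x_i+c,y_i+c),Y(x'_k,y'_k)\}\big]\,dc .
\end{multline}

\emph{Step 1: $Y=O$.} For a path $\gamma=(z_0<\dots<z_n)$ put $H(\gamma)=\sum_j(B_j(z_j)-B_j(z_{j-1}))$. Then $O(x,y)=\int e^{H(\gamma)}d\gamma$, the integral being over the paths from $y$ to $x$. The covariance of $H(\gamma)$ and $H(\gamma')$ is the sum of the lengths of $(z_{j-1},z_j)\cap(z'_{j-1},z'_j)$. Under translations of $\gamma$ it is piecewise linear. Away from ties, its derivative is $\omega(\gamma,\gamma')=\sum_{j=1}^n\omega_j$, where
\[
\omega_j=-\frac{\epsilon_j+\epsilon_{j-1}}2\,\mathbf 1_{\{\min(z_j,z_j')>\max(z_{j-1},z'_{j-1})\}},\qquad \epsilon_j=\sgn(z_j-z'_j).
\]

Replace the integrals over paths by Riemann sums. Then $\mathbf Y_c$ and $\mathbf Y'$ are functions of two finite Gaussian vectors, and only the covariances between the two vectors depend on $c$. Recall the Gaussian interpolation formula: if a centred Gaussian vector has covariance $\Sigma(c)$, then $\frac{d}{dc}\E\Psi=\frac12\sum\Sigma'_{\alpha\beta}(c)\,\E\,\partial_\alpha\partial_\beta\Psi$. Apply it, integrate in $c$, and refine the Riemann sums. Dominated convergence applies, because $|\omega|\le n$, two given paths have ties for only finitely many $c$, and the $B_j$ have exponentially integrable suprema on compact sets. We obtain (\ref{Cyl}), with each $\{O(x,y),O(x',y')\}$ replaced by
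\[
J=\iint\omega(\gamma,\gamma')\,e^{H(\gamma)+H(\gamma')}\,d\gamma\,d\gamma' ,
\]
where $\gamma$ goes from $y$ to $x$ and $\gamma'$ goes from $y'$ to $x'$.

It remains to compute $J$ when $x\ne x'$ and $y\ne y'$. For all real arguments without ties,
\[
\omega_j\,T_j(z_j,z_{j-1})T_j(z'_j,z'_{j-1})=-\frac{\epsilon_j+\epsilon_{j-1}}2\,T_j(z_j,z'_{j-1})T_j(z'_j,z_{j-1}).
\]
Indeed, both sides vanish if $\epsilon_j\ne\epsilon_{j-1}$. Otherwise, the product on the right is nonzero exactly when the indicator in $\omega_j$ equals one, and then the two products agree.

Use this identity in the $j$-th term of $J$, and exchange the names of $z_i$ and $z'_i$ for all $i<j$. The term becomes an integral over a path from $y'$ to $x$ and a path from $y$ to $x'$, with the factor $-(\epsilon_j-\epsilon_{j-1})/2$. The sum over $j$ telescopes. In the new variables $\epsilon_n=\sgn(x-x')$ and $\epsilon_0=-\sgn(y-y')$. Hence $J=\{O(x,y),O(x',y')\}$.

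\emph{Step 2: $Y=Z$.} The normalizing factor in $Z_v$ is a constant times an exponential of $x-y$, so (\ref{Cyl}) holds for $Z_v$. By Theorem \ref{ThOY}, the left side converges as $v\to\infty$, and so does the integrand on the right for each $c$.

To pass to the limit under the integral, it is enough to bound $\E Z_v(x,y)^2$ for large $v$, locally uniformly in $(x,y)$. The mean $\E Z_v(x,y)$ is a gamma density with shape $n$ and rate $v$, so it is bounded uniformly. The ratio $\E Z_v^2/(\E Z_v)^2$ equals $\E\exp((x+tv-y)\Theta)$, where $\Theta\ge0$ is the overlap of two independent uniform paths from $0$ to $1$. This ratio increases with $x-y$, and it converges for each value of $x-y$ by Theorem \ref{ThOY}. That gives the bound, and (\ref{Cyl}) holds for $Z$.

\emph{Step 3.} Since $Z$ has all moments, a cutoff extends (\ref{Cyl}) to smooth $f$ and $g$ whose first derivatives grow at most polynomially. This proves (\ref{KMS}) when all the measures $\pi$ have finite support. In general, round all points to a fine grid and let the mesh tend to zero. The kernel $Z$ is continuous, and for given points the signs converge for all but finitely many $c$. Every term is dominated by a polynomial in the supremum of $Z$ over a compact set. So (\ref{KMS}) follows from Theorem \ref{ThAJRS} and dominated convergence.
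\end{proof}

\bigskip
We now apply this to traces. Let $m_\ell$ and $\tilde m_\ell$ be the measures of Lemma \ref{TN}(d) for the restricted kernel $Z_{[0,\ell]}$. Their total masses are $X$ and $Z(\ell,\ell)$.

\begin{lemma}\label{Key}
For every $\ell>0$ and all continuous functions $g,h\ge0$ of $\mu\in[0,\infty)$,
\begin{equation}\label{EqKey}
\E\big[m_\ell\big((1+\mu h)g\big)\,e^{-m_\ell(h)}\big]=\E\big[\tilde m_\ell(g)\,e^{-m_\ell(h)}\big].
\end{equation}
\end{lemma}
\begin{proof}
Let $K=Z_{[0,\ell]}$, $n\ge1$ and $P=\frac1n\Tr K^n$. By (\ref{Bracket}) and the Leibniz rule, for $x',y'\in[0,\ell]$,
\begin{align*}
\{P,K(x',y')\}=&-\frac12\int_0^\ell\sgn(x-x')K^n(x',x)K(x,y')\,dx\\
&-\frac12\int_0^\ell\sgn(y-y')K(x',y)K^n(y,y')\,dy .
\end{align*}
In other words, $\{P,K\}=AK-KA$ pointwise, where $A(x,y)=\frac12\sgn(x-y)K^n(x,y)$. Therefore $\{P,K^j\}=AK^j-K^jA$ for $j\ge1$. For $x>0$ we have $A(0,x)=-\frac12K^n(0,x)$ and $A(x,0)=\frac12K^n(x,0)$. It follows that
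\[
\{P,K^j(0,0)\}=-K^{n+j}(0,0),\qquad \{P,\Tr K\}=0 .
\]
On the other hand, $P_c=\frac1n\Tr(Z_{[c,c+\ell]})^n$ is continuously differentiable in $c$. Its derivative at $0$ is $K^n(\ell,\ell)-K^n(0,0)$.

Suppose first that $h$ is a polynomial, of any sign. Then $Q_1=m_\ell(h)$ and $Q_2=\Tr K$ are polynomial functionals. Let $\chi$ be smooth with compact support. Let $\psi$ be smooth and bounded with bounded derivatives, and equal to $e^{-x}$ for $x\ge0$. Apply Lemma \ref{IBP} with $\phi=\psi(Q_1)\chi(Q_2)$, divide by $a$, and let $a\downarrow0$. The points in $P$ are integrated with respect to Lebesgue measure, so ties are negligible and $\{P_c,Q_j\}\to\{P,Q_j\}$. With the same domination as before, we get
\[
\E\big[(\tilde m_\ell(g)-m_\ell(g))\,\psi(m_\ell(h))\,\chi(\Tr K)\big]
=-\E\big[m_\ell(\mu gh)\,\psi'(m_\ell(h))\,\chi(\Tr K)\big]
\]
for $g=\mu^{n-1}$, and hence for all polynomials $g$.

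Where $\chi(\Tr K)\ne0$, both measures live on a fixed compact interval. By the Weierstrass theorem, the identity extends to continuous $g$ and $h$. Take $g,h\ge0$, move the term $m_\ell(g)$ to the right side, and let $\chi$ increase to $1$.
\end{proof}


\subsection{Density of eigenvalues}

\begin{theorem}\label{Main}
Fix $t>0$. For each $\ell$, almost surely the nonzero eigenvalues $\mu_k$ of $U_\ell$ are positive and summable. There is a nonrandom, real analytic, strictly decreasing function $N_t$ on $(0,\infty)$ such that almost surely, as $\ell\to\infty$ through the integers,
\[
\frac1\ell\,\#\{k:\mu_k>\mu\}\to N_t(\mu)\qquad\text{for all }\mu>0 .
\]
This function satisfies (\ref{Thorin}). The function $F_t$ in (\ref{Ft}) extends to an entire function with no zeros on the line $\R-i\pi/\kappa$, and
\begin{equation}\label{Formula}
N_t\big(e^{\kappa y-t/24}\big)=\frac{1}{\pi\kappa}\,\mathrm{Im}\,\frac{F_t'(y-i\pi/\kappa)}{F_t(y-i\pi/\kappa)},\qquad y\in\R .
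\end{equation}
\end{theorem}

The first assertion follows from Lemmas \ref{Minors} and \ref{TN}(a). Let $N^U_\ell(\mu)$ and $N^Z_\ell(\mu)$ be the numbers of eigenvalues above $\mu$ of $U_\ell$ and of $Z_{[0,\ell]}$, divided by $\ell$. We first show that they have a common limit.

\begin{lemma}\label{Exist}
There is a nonrandom, nonincreasing, integrable function $N_t$ on $(0,\infty)$ with the following properties, as $\ell\to\infty$ through the integers. Almost surely, $N^U_\ell$ and $N^Z_\ell$ converge to $N_t$ at all its continuity points. For every continuous $g$ on $[0,\infty)$ that vanishes at infinity,
\begin{equation}\label{Cesaro}
\frac1\ell\int_0^\ell\tilde m_r(g)\,dr\to\int_0^\infty g(\mu)N_t(\mu)\,d\mu\qquad\text{in }L^1 .
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{TN}, $\log D(s;Z_I)$ is subadditive in the interval $I$ and lies between $0$ and $s\Tr Z_I$. Translation of the noise is ergodic. By Kingman's theorem, $\ell^{-1}\log D(s;Z_{[0,\ell]})$ converges almost surely to a constant $\mathcal P(s)\le\E\log D(s;Z_{[0,1]})$.

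By Lemma \ref{Minors} and the Borel--Cantelli lemma, $\Delta_\ell/\ell\to0$. So Lemma \ref{TN}(c) gives the same limit for $U_\ell$. In view of Lemma \ref{TN}(a), this means that almost surely, for all rational $s>0$,
\[
\int_0^\infty\frac{N_\ell(\mu)}{1+s\mu}\,d\mu\to\frac{\mathcal P(s)}s,
\]
where $N_\ell$ is either $N_\ell^Z$ or $N_\ell^U$.

The masses of the measures $N_\ell(\mu)d\mu$ are at most $\ell^{-1}\Tr Z_{[0,\ell]}$, which converges by the ergodic theorem. A finite measure is determined by its Stieltjes transform. Hence these measures converge vaguely on $[0,\infty)$ to one nonrandom finite measure. Its mass at $0$ is $\lim_{s\to\infty}\mathcal P(s)/s$. This is zero, because $s^{-1}\E\log D(s;Z_{[0,1]})\to0$ by Lemma \ref{TN}(a) and dominated convergence. The functions $N_\ell$ are nonincreasing and bounded by $C/\mu$. By Helly's theorem, the limit has a nonincreasing density $N_t$, and $N_\ell\to N_t$ at its continuity points.

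Next we claim that, for every continuous $g$,
\[
\frac1\ell\int_0^\ell\tilde m_r(g)\,dr=\int_0^\infty g(\mu)N^Z_\ell(\mu)\,d\mu .
\]
For $g=\mu^{n-1}$, both sides equal $\Tr(Z_{[0,\ell]})^n/(n\ell)$, because $\frac{d}{dr}\frac1n\Tr(Z_{[0,r]})^n=(Z_{[0,r]})^n(r,r)$. All the measures involved live on $[0,\Tr Z_{[0,\ell]}]$, so the claim follows by polynomial approximation. Thus (\ref{Cesaro}) holds almost surely. Its left side is bounded in $L^2$, so it holds in $L^1$ as well.
\end{proof}

\bigskip
\begin{proof}[Proof of Theorem \ref{Main}]
In Lemma \ref{Key} take the constant function $h=s>0$ and $g=1/(1+s\mu)$. The mass of $m_r$ is $X$ for every $r$, so
\[
\E\big[Xe^{-sX}\big]=\E\big[\tilde m_r(g)\,e^{-sX}\big],\qquad r>0 .
\]
Average over $r\in[0,\ell]$ and use (\ref{Cesaro}). We obtain
\begin{equation}\label{Stieltjes}
\frac{\E[Xe^{-sX}]}{\E[e^{-sX}]}=\int_0^\infty\frac{N_t(\mu)}{1+s\mu}\,d\mu .
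\end{equation}
Integration in $s$ gives (\ref{Thorin}).

We now show that $F_t$ is entire. Inserting the contour integral for $\mathrm{Ai}$ in (\ref{Ft}) gives
\[
\mathcal K_t(x,y)=\frac1{(2\pi i)^2}\iint\frac{\pi\,e^{w^3/3+z^3/3-xw-yz}}{\kappa\sin(\pi(w+z)/\kappa)}\,dw\,dz,
\]
where $w$ and $z$ run over $\kappa/4+i\R$. On these lines the sine has modulus at least one, and the cubic exponentials have Gaussian decay. So $\mathcal K_t(a+x,a+y)$ is entire in $a$. For $x,y\ge0$ it is bounded by $Ce^{-\kappa(x+y)/4}$, locally uniformly in $a$. By Hadamard's inequality, the Fredholm series of $F_t$ converges locally uniformly in $\mathbb C$.

Put $s=e^{t/24-\kappa a}$ in (\ref{Stieltjes}). By Theorem \ref{ThACQ},
\begin{equation}\label{Strip}
F_t'(a)=\kappa F_t(a)\int_0^\infty\frac{N_t(\mu)}{\mu+e^{\kappa a-t/24}}\,d\mu
\end{equation}
for real $a$. By analytic continuation, this holds for $|\mathrm{Im}\,a|<\pi/\kappa$. Take $a=y-i(\pi-\varepsilon)/\kappa$, and let $\mu_0=e^{\kappa y-t/24}$. The denominator in (\ref{Strip}) becomes $\mu-\mu_0e^{i\varepsilon}$. Since $N_t$ is integrable and bounded near $\mu_0$, the integral is $O(\log(1/\varepsilon))$ as $\varepsilon\downarrow0$. Hence $F_t'/F_t$ has no pole at $y-i\pi/\kappa$, that is, $F_t$ does not vanish there.

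If $N_t$ is continuous at $\mu_0$, the imaginary part of the integral tends to $\pi N_t(\mu_0)$. This proves (\ref{Formula}) at continuity points. The right side of (\ref{Formula}) is real analytic and $N_t$ is monotone, so $N_t$ is continuous and (\ref{Formula}) holds everywhere. Finally, $N_t$ is integrable, and it is not identically zero by (\ref{Stieltjes}). Being analytic and monotone, it is strictly decreasing.
\end{proof}

\begin{remark}
In the terminology of \cite{Bondesson}, formula (\ref{Thorin}) says that $X$ is a generalized gamma convolution. In particular, $X$ is infinitely divisible and selfdecomposable.
\end{remark}


\subsection{Short and long times}\label{SecLimits}

\begin{corollary}\label{Limits}
For all $\lambda,y\in\R$ and $\zeta>0$,
\begin{align}
\lim_{t\to0}\ t^{1/3}N_t\big(e^{-t^{1/3}\lambda}\big)&=\mathcal N(\lambda),\label{Short}\\
\lim_{t\to\infty}\ \kappa^2N_t\big(e^{\kappa y-t/24}\big)&=q(y)^2,\label{Edge}\\
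\lim_{t\to\infty}\ N_t\big(e^{-t\zeta-t/24}\big)&=\frac{\sqrt{1+2\pi^2\zeta}-1}{\pi^2}.\label{Bulk}
\end{align}
\end{corollary}

The density $\rho$ in (\ref{Bulk}) solves $\zeta=\rho+\pi^2\rho^2/2$. This agrees with the replica prediction in \cite{Kardar,EK}. For (\ref{Short}) we need the moments of $N_t$.

\begin{lemma}\label{Moments}
Let $\beta$ be a standard Brownian bridge on $[0,1]$, and let $S_j=\sqrt{nt}\,\beta(j/n)$. Then for $n\ge1$,
\[
\int_0^\infty\mu^{n-1}N_t(\mu)\,d\mu=\frac1{\sqrt{2\pi n^3t}}\;\E\exp\Big(\sum_{j=1}^n\big(S_j-\min_{1\le i\le n}S_i\big)\Big).
\]
\end{lemma}
\begin{proof}
Since $X$ has all moments, $\log\E e^{-sX}$ has an asymptotic expansion $\sum_nc_n(-s)^n$ as $s\downarrow0$. Differentiating (\ref{Thorin}) and using monotone convergence, we see that the integral in the statement equals $nc_n$.

Let $G$ be the positive selfadjoint operator on $L^2(\R)$ that the Airy transform turns into multiplication by $e^{\kappa r-t/24}$. Since $\kappa^3/12=t/24$, the classical formula for $\int e^{\kappa r}\mathrm{Ai}(x+r)\mathrm{Ai}(y+r)dr$ shows that its kernel is
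\[
G(x,y)=(4\pi\kappa)^{-1/2}\exp\Big(-\frac{(x-y)^2}{4\kappa}-\frac{\kappa(x+y)}2\Big).
\]
Let $\Pi$ be the projection on $L^2(0,\infty)$. Theorem \ref{ThACQ} says that
\[
\E e^{-sX}=\det\big(I-\Pi\,sG(I+sG)^{-1}\Pi\big).
\]
Each $\Pi G^j\Pi$ is positive and has finite trace. So the geometric series can be used as an asymptotic expansion in trace norm, and
\[
c_n=\sum_{k=1}^n\frac{(-1)^{k-1}}k\sum_{j_1+\dots+j_k=n\atop j_i\ge1}\Tr\big(\Pi G^{j_1}\cdots\Pi G^{j_k}\Pi\big).
\]
Write each trace as a cyclic integral over $x_1,\dots,x_n$, with $x_{n+1}=x_1$. A composition of $n$ into $k$ parts, together with a starting index, corresponds to a $k$-element subset of $\{1,\dots,n\}$ with one marked element. By inclusion and exclusion,
\[
nc_n=\sum_{J\ne\emptyset}(-1)^{|J|-1}\int_{x_j>0,\ j\in J}\ \prod_{i=1}^nG(x_i,x_{i+1})\,dx=\int_{\max x_j>0}\ \prod_{i=1}^nG(x_i,x_{i+1})\,dx .
\]
In the variables $z_j=-\kappa x_j$, this is the integral of $\prod p_t(z_i-z_{i+1})\,e^{\sum z_i}$ over $\{\min z_j<0\}$. Write $z_j=z_n+S_j$ and integrate over $z_n<-\min S_j$. The result is $n^{-1}p_{nt}(0)\,\E\exp\sum_j(S_j-\min_iS_i)$.
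\end{proof}

\bigskip
\begin{proof}[Proof of Corollary \ref{Limits}]
Let $f_t(\lambda)=t^{1/3}N_t(e^{-t^{1/3}\lambda})$. The integral in Lemma \ref{Moments} equals $\int e^{-nt^{1/3}\lambda}f_t(\lambda)d\lambda$. If $t\to0$ and $nt^{1/3}\to\tau>0$, then by dominated convergence it tends to
\begin{equation}\label{Area}
(2\pi\tau^3)^{-1/2}\,\E\exp\Big(\tau^{3/2}\int_0^1(\beta(r)-\min\beta)\,dr\Big).
\end{equation}
Laplace transforms are convex, so $\int e^{-\tau\lambda}f_t(\lambda)d\lambda$ tends to (\ref{Area}) for every $\tau>0$.

Let $\Lambda$ be the local time of $\beta$. The Feynman--Kac formula for $L$ \cite{GL}, applied on growing intervals, gives the classical expression
\[
\int_\R e^{-\tau\lambda}\mathcal N(\lambda)\,d\lambda=(2\pi\tau^3)^{-1/2}\,\E\exp\Big(\frac{\tau^{3/2}}2\int_\R\Lambda(x)^2dx\Big).
\]
This equals (\ref{Area}), because $\frac12\int\Lambda^2$ and $\int(\beta-\min\beta)$ both have the law of the area under a standard Brownian excursion, by the identities of Jeulin and Vervaat (see \cite{CSY}). Hence $f_t(\lambda)d\lambda\to\mathcal N(\lambda)d\lambda$ vaguely. The $f_t$ are monotone and $\mathcal N$ is continuous \cite{Fuku}, so (\ref{Short}) follows.

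For long times we use the following observation. Let $f_R\ge0$ be nonincreasing, and suppose that as $R\to\infty$,
\[
\Phi_R(a)=\frac1R\int_\R\log\big(1+e^{R(y-a)}\big)f_R(y)\,dy
\]
converges on an open interval to a smooth function $\Phi$. Then $f_R\to\Phi''$ on that interval.

To prove this, note that $\Phi_R''(a)=\int\varrho(u)f_R(a+u/R)du$, where $\varrho(u)=e^u(1+e^u)^{-2}$ is a probability density. So both $\Phi_R$ and $-\Phi_R'$ are convex. Convergence of convex functions to a differentiable limit implies convergence of the derivatives. Using this twice, we get $\Phi_R''\to\Phi''$. Next, $\varrho(u-R\delta)\le4e^{-R\delta}\varrho(u)$ for $u\le0$ and $\delta>0$. Therefore
\[
f_R(a+\delta)\int_{-\infty}^{R\delta}\varrho(u)\,du\ \le\ \Phi_R''(a)\ \le\ f_R(a-\delta)+4e^{-R\delta}\,\Phi_R''(a-\delta).
\]
Letting $R\to\infty$ and then $\delta\to0$ proves the observation.

Take $R=\kappa$ and $f_R(y)=\kappa^2N_t(e^{\kappa y-t/24})$. Then $\Phi_R=-\log F_t$ by (\ref{Thorin}), and Theorem \ref{ThACQ} gives (\ref{Edge}).

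Now take $R=t$ and $f_R(y)=N_t(e^{ty-t/24})$. Then $\Phi_R(a)=-t^{-2}\log\E\exp(-e^{t/24-ta}X)$. Tsai \cite{Tsai} proved that for $a<0$ this converges to
\[
\frac{(1-2\pi^2a)^{5/2}-1}{15\pi^6}+\frac a{3\pi^4}-\frac{a^2}{2\pi^2}
\]
(his time parameter is $t/2$). The second derivative of this function at $a=-\zeta$ gives (\ref{Bulk}).
\end{proof}


\subsection{The spectral measure on a half-line}

Here the operator is the restriction of $Z$ to $[0,\infty)$, and no Dirichlet condition is imposed. Its iterated kernels at the end point are
\[
X_1=X,\qquad X_n=\int_{(0,\infty)^{n-1}}Z(0,x_1)Z(x_1,x_2)\cdots Z(x_{n-1},0)\,dx .
\]

\begin{theorem}\label{Gamma}
Fix $t>0$. Almost surely there is a unique positive measure $\sigma$ on $(0,\infty)$ with $\int\mu^n\sigma(d\mu)=X_n$ for all $n\ge1$. It is a gamma process:
\[
\sigma=\sum_iw_i\,\delta_{\mu_i},
\]
where the pairs $(\mu_i,w_i)$ form a Poisson process on $(0,\infty)^2$ with intensity
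\[
N_t(\mu)\,\frac{d\mu}\mu\ e^{-w}\,\frac{dw}w .
\]
In particular $X=\sum_iw_i\mu_i$.
\end{theorem}

Spectral measures of this type, in the normalized form of Dirichlet processes, are known for Jacobi matrices attached to beta ensembles at high temperature \cite{NTT}. Identity (\ref{Stein}) below is the infinitesimal form of the quasi-invariance of the gamma process under multiplication \cite{TVY}.

\bigskip
\begin{proof}
Apply Theorem \ref{ThAJRS} and the Borel--Cantelli lemma to the unit squares of $\R^2$. Almost surely there is a constant $C$ such that
\[
Z(x,y)\le C(1+|x|+|y|)^{1/2}p_t(x-y)\qquad\text{for all }x,y .
\]
Averaging only over the bridge of Lemma \ref{Moments}, we get
\[
X_n\le C^np_{nt}(0)\,\E_\beta\big(1+2\sqrt{nt}\,\max|\beta|\big)^{n/2}\le C_1^n\,n^{n/2}.
\]
So the random sequence $(X_n)$ almost surely satisfies Carleman's condition. As $\ell\to\infty$, the moments $m_\ell(\mu^{n-1})$ increase to $X_n$. Hence $m_\ell$ converges weakly to the unique measure $m$ on $[0,\infty)$ with $m(\mu^{n-1})=X_n$ for all $n\ge1$.

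Let $g,h\ge0$ be continuous with compact support in $[0,\infty)$, and let $\ell\to\infty$ in (\ref{EqKey}). On the left we can replace $m_\ell$ by $m$, by dominated convergence. On the right we can replace $e^{-m_\ell(h)}$ by $e^{-m(h)}$ with an error that tends to zero, because $\tilde m_\ell(g)$ is bounded in $L^2$. Averaging over $\ell$ and using (\ref{Cesaro}), we obtain
\begin{equation}\label{Stein}
\E\big[m\big((1+\mu h)g\big)e^{-m(h)}\big]=\E\big[e^{-m(h)}\big]\int_0^\infty g(\mu)N_t(\mu)\,d\mu .
\end{equation}
Replace $h$ by $\theta h$ and choose $g=h/(1+\theta\mu h)$. This gives
\[
-\frac{d}{d\theta}\log\E e^{-\theta m(h)}=\int_0^\infty\frac{h(\mu)N_t(\mu)}{1+\theta\mu h(\mu)}\,d\mu .
\]
Integrating over $\theta\in[0,1]$, we find
\[
\E e^{-m(h)}=\exp\left(-\int_0^\infty\log\big(1+\mu h(\mu)\big)N_t(\mu)\frac{d\mu}\mu\right).
\]
Since $\log(1+z)=\int_0^\infty(1-e^{-zw})e^{-w}dw/w$, this is the Laplace functional of $\sum_iw_i\mu_i\delta_{\mu_i}$ for the Poisson process in the statement. In particular $m(\{0\})=0$, and $\sigma(d\mu)=\mu^{-1}m(d\mu)$ is the required measure.
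\end{proof}


\end{document}
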